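# A Short Proof of the Approximation Scheme for Cost-Balanced Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost-balanced $k$-means problem asks for a partition of $n$ points in $\mathbb{R}^d$ into $k$ clusters that minimizes the largest 1-means cost of a cluster. Deshpande, Louis, Patel and Singh showed that a $(1+\varepsilon)$-approximation can be found, with constant probability, in time $O(2^{\mathsf{poly}(k/\varepsilon)}nd)$. We give a short proof of their theorem, with running time $(k/\varepsilon)^{O(k/\varepsilon)}nd$, that assumes no result on clustering or scheduling. It rests on one lemma: as long as some optimal cluster lacks a good center, a natural sampling distribution dominates a multiple of the uniform distribution on a slightly perturbed copy of such a cluster. The same algorithm approximates cost-balanced $k$-median within the same time bound.

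## 1 Introduction

The $k$-means and $k$-median objectives add up the costs of the clusters, so a single cluster may carry almost all of the cost. When each cluster has its own budget, it is more natural to minimize the maximum. For $p\in\{1,2\}$, a finite set $S\subset\mathbb{R}^d$ and a point $c\in\mathbb{R}^d$, let

$$\phi_c(S)\stackrel{\text{def}}{=}\sum_{x\in S}\|x-c\|^p,\qquad \Delta(S)\stackrel{\text{def}}{=}\min_{c\in\mathbb{R}^d}\phi_c(S).$$

We call a minimizer an *optimal center* of $S$. For $p=2$ it is the mean of $S$.

**Definition 1.1.** The cost-balanced cost of a partition $O_1,\dots,O_k$ of $X\subset\mathbb{R}^d$ is

$$\mathcal{K}(O_1,\dots,O_k)\stackrel{\text{def}}{=}\max_{i\in[k]}\Delta(O_i),$$

and $\mathsf{OPT}$ is its minimum over all $k$-partitions of $X$. The case $p=2$ is *cost-balanced $k$-means*, and the case $p=1$ is *cost-balanced $k$-median*.

We allow empty parts, at cost zero. When $n\ge k$ this makes no difference, since moving a single point into an empty part increases no cluster's cost.

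There are two difficulties. An optimal solution need not send points to their nearest centers, so a cluster whose center is still missing may lie next to centers already found. Moreover, finding the best assignment is NP-hard even when the centers are given [DLPS].

### 1.1 Our Results

We reprove the main theorem of Deshpande et al. [DLPS, Theorem 1.6], including the sharper running time $2^{\tilde O(k/\varepsilon)}nd$ that their proof gives.

**Theorem 1.2.** *Let $p=2$. There is a randomized algorithm that takes a set $X$ of $n$ points in $\mathbb{R}^d$, an integer $k\ge1$ and $\varepsilon\in(0,1/2]$, runs in time $(k/\varepsilon)^{O(k/\varepsilon)}nd$, and with probability at least $1/2$ returns a $k$-partition of $X$ of cost at most $(1+\varepsilon)\mathsf{OPT}$.*

For larger $\varepsilon$, run the algorithm with $\varepsilon=1/2$. One further lemma gives their $k$-median theorem [DLPS, Theorem 1.7], with the exponent $\mathsf{poly}(k/\varepsilon)$ reduced to $\tilde O(k/\varepsilon)$.

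**Theorem 1.3.** *Theorem 1.2 also holds for $p=1$.*

**Organization** Section 2 describes the algorithm and derives Theorem 1.2 from two statements, one on finding centers and one on assigning points. These are proved in Sections A and B. Section C proves Theorem 1.3 and is not needed for Theorem 1.2.

### 1.2 Related Work

**Sampling Based Methods** Inaba et al. [IKI94] observed that the average of $O(1/\varepsilon)$ uniform samples from a cluster is a good center for it, and we repeat their variance calculation. Jaiswal et al. [JKS14] used $D^2$-sampling [AV07] to simulate such uniform samples. Measuring progress by the number of optimal clusters that already have a good center follows Aggarwal et al. [ADK09].

The closest work is that of Bhattacharya et al. [BJK18], who, improving on Ding and Xu [DX15], find candidate centers for an arbitrary unknown partition. Two of their ideas are essential here: averaging $D^2$-samples together with earlier centers, and letting a center stand in for the points near it. Our sampler is essentially one random branch of their search tree. Goyal et al. [GJK19] need only one round of sampling, but start from a constant-factor $k$-means solution. Bhore et al. [BGI25] treat constrained sum objectives through coresets and scatter dimension, in time polynomial in $n$.

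**Cost-Balanced Problems** Deshpande et al. [DLPS] adapt the analysis of [BJK18] to the cost-balanced objective, and assign the points with the scheduling algorithm of Jansen and Mastrolilli [JM10]. For $k$-median they also use a 1-median subroutine of Kumar et al. [KSS10]. Bandyapadhyay et al. [BFG+21] study a fair version of cost-balanced $k$-median, and their Euclidean result also takes its centers from [BJK18].

**Makespan Scheduling** Dynamic programming over rounded load vectors goes back to Horowitz and Sahni [HS76]. Linear-time schemes for a fixed number of machines are known [FJM08, JM10], so the statement of Theorem 2.3 below is not new. Our short proof of it combines this dynamic program with the removal of very slow job–machine pairs, as in [FJM08], and with the level-dependent errors of merge-and-reduce, as in [HPM04]. Sets of load vectors are also merged along a tree in [Sch26].

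### 1.3 Proof Overview

We grow a set $C$ of candidate centers for $k$ rounds. Each round adds the average of $O(1/\varepsilon)$ samples, where each sample is either a uniform point of $C$ or a $D^2$-sample from $X$.

The analysis in [BJK18, DLPS] has two cases, according to whether the next cluster carries a small or a large share of the sampling probability. Each case has its own surrogate for the cluster and its own chain of estimates. The second case also needs a lower bound on the cluster's cost and a two-stage simulation of uniform sampling. In [DLPS] this takes eleven statements (B.4–B.14).

We avoid this by two choices.

- Among the clusters with no good center in $C$, we consider the cluster $O$, with mean $\mu$, that maximizes $|O|\operatorname{dist}(\mu,C)^2$. Up to a factor $2k/\varepsilon$, this quantity bounds the normalizing constant of $D^2$-sampling, so no separate case is needed.
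- In the analysis, we move $x\in O$ to its nearest point of $C$ exactly when the move is short *relative to $\|x-\mu\|$*. Each point then pays for its own move.

A point that does not move is at distance $\Omega(\varepsilon)\operatorname{dist}(\mu,C)$ from $C$, so it is sampled with probability $\Omega(\varepsilon^3/k)/|O|$. Hence the sampler dominates a multiple of the uniform distribution on the moved cluster, and one variance calculation finishes the round.

**Notations:** Throughout, $0<\varepsilon\le1/2$ and

$$M=\lceil 8/\varepsilon\rceil,\qquad \gamma=\frac{\varepsilon^3}{100k},\qquad \rho=\frac{\gamma^{2M}}{2}.$$

For a finite nonempty set $C$, let $\operatorname{dist}(x,C)=\min_{c\in C}\|x-c\|$ and $\phi_C(X)=\sum_{x\in X}\operatorname{dist}(x,C)^p$. Fix an optimal partition $O_1^*,\dots,O_k^*$. A point $c$ *serves* $O_i^*$ if $\phi_c(O_i^*)\le(1+\varepsilon)\mathsf{OPT}$, and a set serves $O_i^*$ if one of its points does. As usual, operations on real numbers take unit time.

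## 2 $(1+\varepsilon)$-Approximation for Cost-Balanced $k$-Means

**Definition 2.1** (Mixed sampling)**.** For a finite nonempty $C\subset\mathbb{R}^d$, a sample from $Q_C$ is drawn by tossing a fair coin. On heads, return a uniform point of $C$. On tails, return $x\in X$ with probability $\operatorname{dist}(x,C)^p/\phi_C(X)$. If $\phi_C(X)=0$, always return a uniform point of $C$.

> **Algorithm 1: Grow-Centers**
>
> 1. Let $C$ consist of one arbitrary point of $X$.
> 2. Repeat $k$ times: draw $M$ independent samples from $Q_C$ and add their average to $C$.
> 3. Return $C$.

**Theorem 2.2.** *With probability at least $\rho^k$, the set returned by Algorithm 1 serves all of $O_1^*,\dots,O_k^*$.*

We prove this in Section A for $p=2$ and in Section C for $p=1$. As in [DLPS], assigning the points to given centers is then a scheduling problem, with points as jobs and centers as machines.

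**Theorem 2.3.** *Let $t_i(x)\ge0$ be given for $i\in[k]$ and $x\in X$. Define the makespan of a partition $O_1,\dots,O_k$ as $\max_i\sum_{x\in O_i}t_i(x)$, and let $T$ be the least makespan. A partition of makespan at most $(1+2\varepsilon)T$ can be computed in time $(k/\varepsilon)^{O(k)}n$.*

We prove this in Section B.

> **Algorithm 2: Cost-Balanced Clustering**
>
> 1. Run Algorithm 1 independently $\lceil\rho^{-k}\rceil$ times.
> 2. For each resulting set $C$ and each $(c_1,\dots,c_k)\in C^k$, apply Theorem 2.3 with $t_i(x)=\|x-c_i\|^p$.
> 3. Return the partition with the least makespan found.

*Proof of Theorem 1.2.* By Theorem 2.2, with probability at least $1-1/e$ some run returns a set that serves every optimal cluster. Step 2 then tries a tuple in which $c_i$ serves $O_i^*$ for every $i$, and for this tuple $T\le(1+\varepsilon)\mathsf{OPT}$. The cost of a partition is at most its makespan for any tuple, because $\Delta(O_i)\le\phi_{c_i}(O_i)$. So the output has cost at most

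$$(1+2\varepsilon)(1+\varepsilon)\mathsf{OPT}\le(1+4\varepsilon)\mathsf{OPT}.$$

Running the algorithm with $\varepsilon/4$ gives the stated guarantee.

**Run-time Analysis:** There are $(k/\varepsilon)^{O(k/\varepsilon)}$ runs. Each takes time $\mathsf{poly}(k/\varepsilon)\,nd$ and yields at most $(k+1)^k$ tuples. Each tuple takes time $O(ndk)+(k/\varepsilon)^{O(k)}n$. The total is $(k/\varepsilon)^{O(k/\varepsilon)}nd$. □

## A Finding Good Candidate Centers

If $\mu$ is an optimal center of $S$, then for every $c\in\mathbb{R}^d$,

$$\phi_c(S)\le\Delta(S)+|S|\,\|c-\mu\|^p. \tag{1}$$

For $p=2$, expanding the squares gives equality. For $p=1$, this is the triangle inequality. The following lemma holds for both values of $p$.

**Lemma A.1.** *Let $1\le|C|\le k$, and suppose that $C$ does not serve every optimal cluster. Then there are an unserved optimal cluster $O$, with optimal center $\mu$, and a map $x\mapsto x'$ from $O$ to $\mathbb{R}^d$ such that:*

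*(i) $\|x'-x\|\le\frac{\varepsilon}{4}\|x-\mu\|$ for every $x\in O$;*

*(ii) if $x$ is uniform in $O$, then $Q_C(v)\ge\gamma\,\mathbb{P}[x'=v]$ for every $v\in\mathbb{R}^d$.*

*Proof.* Fix an optimal center $\mu_i$ of each unserved cluster $O_i^*$. Let $O$ be an unserved cluster maximizing $|O_i^*|\operatorname{dist}(\mu_i,C)^p$. Write $\mu$ for its center, $m=|O|$ and $r=\operatorname{dist}(\mu,C)$. By (1), every unserved cluster satisfies

$$\min_{c\in C}\phi_c(O_i^*)\le\mathsf{OPT}+mr^p. \tag{2}$$

Since $O$ is unserved, (2) forces $mr^p>\varepsilon\,\mathsf{OPT}$. Hence (2) holds for the served clusters too. Summing it over all clusters gives

$$\phi_C(X)\le k(\mathsf{OPT}+mr^p)\le\frac{2k}{\varepsilon}\,mr^p. \tag{3}$$

For $x\in O$, let $x'$ be a point of $C$ nearest to $x$ if $\operatorname{dist}(x,C)\le\frac{\varepsilon}{4}\|x-\mu\|$, and let $x'=x$ otherwise. Then (i) holds.

If $v\in C$, then (ii) holds because $Q_C(v)\ge1/(2k)\ge\gamma$. Any other value $v$ of the map is a point of $O$ with $\operatorname{dist}(v,C)>\frac{\varepsilon}{4}\|v-\mu\|$ and $\mathbb{P}[x'=v]=1/m$. For such a point,

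$$r\le\|\mu-v\|+\operatorname{dist}(v,C)\le\frac{5}{\varepsilon}\operatorname{dist}(v,C).$$

Together with (3), this gives

$$Q_C(v)=\frac{\operatorname{dist}(v,C)^p}{2\phi_C(X)}\ge\frac{(\varepsilon/5)^2\,r^p}{4kmr^p/\varepsilon}=\frac{\gamma}{m}.\qquad\square$$

*Proof of Theorem 2.2 for $p=2$.* Every round starts with $|C|\le k$, and a served cluster stays served. So it suffices to show that, whatever the current set $C$, a round that starts with an unserved cluster serves a new cluster with probability at least $\rho$.

Take $O$, $\mu$ and the map from Lemma A.1. Let $x$ be uniform in $O$, so that $\mathbb{E}x=\mu$, and put $\sigma^2=\mathbb{E}\|x-\mu\|^2=\Delta(O)/|O|$. Let $z$ be the average of $M$ independent copies of $x'$. Splitting into bias and variance, and then using (i),

$$\begin{aligned}
\mathbb{E}\|z-\mu\|^2&=\|\mathbb{E}(x'-x)\|^2+\frac1M\,\mathbb{E}\|x'-\mathbb{E}x'\|^2\\
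&\le\mathbb{E}\|x'-x\|^2+\frac1M\,\mathbb{E}\|x'-\mu\|^2\\
&\le\left(\frac{\varepsilon^2}{16}+\frac{(1+\varepsilon/4)^2}{M}\right)\sigma^2\le\frac{\varepsilon}{2}\sigma^2.
\end{aligned}$$

By Markov's inequality, $\|z-\mu\|^2\le\varepsilon\sigma^2$ with probability at least $1/2$. In that event (1) gives $\phi_z(O)\le(1+\varepsilon)\Delta(O)$, so $z$ serves $O$.

By (ii), every $M$-tuple of points is at least $\gamma^M$ times as likely under sampling from $Q_C$ as under sampling copies of $x'$. Summing over the tuples whose average serves $O$, the round succeeds with probability at least $\gamma^M/2\ge\rho$. □

## B Assigning Points to Centers

*Proof of Theorem 2.3.* Let $w(x)=\min_i t_i(x)$, and let $w(J)=\sum_{x\in J}w(x)$ for $J\subseteq X$. The *load vector* of an assignment of $J$ lists the total time it places on each of the $k$ machines. Call the assignment *tame* if each job $x$ goes to a machine $i$ with $t_i(x)\le(k/\varepsilon)w(x)$. The load vector of a tame assignment lies in the cube $[0,(k/\varepsilon)w(J)]^k$.

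An optimal assignment of $X$ has total load at most $kT$, so $w(X)\le kT$. Move each of its jobs that violates tameness to that job's fastest machine. The moved jobs now take total time at most $(\varepsilon/k)\cdot kT$. So some tame assignment has makespan at most $(1+\varepsilon)T$.

Pad $X$ with jobs of time zero until their number reaches a power of two, and place the jobs at the leaves of a complete binary tree. Identify each node with the set $J$ of jobs below it. Working upwards, we store some tame assignments at each node.

- At a leaf (height $0$), store all tame assignments. There are at most $k$.
- At a node $J$ of height $h\ge1$, cut the cube $[0,(k/\varepsilon)w(J)]^k$ into $N_h^k$ equal subcubes, where $N_h=\lceil2k^2h^2/\varepsilon^2\rceil$. (If $w(J)=0$, there is just one subcube, a point.) Form all unions of one stored assignment from each child. For each subcube containing the load vector of some union, store one such union.

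We claim that for every tame assignment of a node $J$ of height $h$, some stored assignment has a load vector that differs from it, in each coordinate, by at most

$$\frac{\varepsilon\,w(J)}{2k}\sum_{j=1}^h\frac1{j^2}.$$

This is clear at a leaf. At an internal node, apply the claim to the restrictions of the assignment to the two children, and take the union of the two stored assignments obtained. Since $w$ is additive, their errors together account for the terms $j<h$. Passing to the stored union in the same subcube adds at most the side length, which is at most $\varepsilon w(J)/(2kh^2)$. This proves the claim.

Since $\sum_j j^{-2}<2$, the error at the root is at most $\varepsilon w(X)/k\le\varepsilon T$. So the best assignment stored at the root has makespan at most $(1+2\varepsilon)T$.

**Run-time Analysis:** Represent a stored union by its load vector and two pointers. A node of height $h\ge1$ then takes time $O(kN_h^{2k})$, and there are at most $2n/2^h$ such nodes. The total time is at most

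$$O(nk)\left(\frac{3k^2}{\varepsilon^2}\right)^{2k}\sum_{h\ge1}\frac{h^{4k}}{2^h}.$$

Since $(h/2)^{4k}\le(4k)!\,e^{h/2}$ and $\sqrt e<2$, the sum is $O(16^k(4k)!)$. The total is therefore $(k/\varepsilon)^{O(k)}n$. □

## C $(1+\varepsilon)$-Approximation for Cost-Balanced $k$-Median

An average of uniform samples can be a poor median. However, as in Weiszfeld's method [Wei37], a median outside the point set is a weighted mean of the points, with weights inverse to their distances from it. After smoothing, these weights are bounded, so $Q_C$ also dominates a multiple of the reweighted distribution.

**Lemma C.1.** *Let $p=1$, and let $C$ and $O$ be as in Lemma A.1. The average of $M$ independent samples from $Q_C$ serves $O$ with probability at least $\rho$.*

*Proof.* Let $x$ be uniform in $O$, let $y=x'$, and put $\sigma=\mathbb{E}\|x-\mu\|=\Delta(O)/|O|$. If $\sigma=0$, then $y=\mu$ by (i), and by (ii) all $M$ samples equal $\mu$ with probability at least $\gamma^M$. So assume $\sigma>0$, and put $s=\varepsilon\sigma/4$.

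The function $F(c)=\mathbb{E}\sqrt{\|y-c\|^2+s^2}$ is smooth and tends to infinity with $\|c\|$, so it has a minimizer $\nu$. Define

$$\ell(v)=\sqrt{\|v-\nu\|^2+s^2},\qquad L=\mathbb{E}\,\ell(y),\qquad W=\mathbb{E}\,\frac1{\ell(y)}.$$

From $\nabla F(\nu)=0$, and from $F(\nu)\le F(\mu)$ together with (i), we get

$$\mathbb{E}\,\frac{y-\nu}{\ell(y)}=0,\qquad L\le\mathbb{E}\|y-\mu\|+s\le\left(1+\frac\varepsilon2\right)\sigma. \tag{4}$$

Consider the probability distribution $\pi(v)=\mathbb{P}[y=v]/(W\ell(v))$. Jensen's inequality gives $W\ge1/L$, so $1/(W\ell(v))\le L/s\le5/\varepsilon\le1/\gamma$. By (ii), it follows that $Q_C(v)\ge\gamma^2\pi(v)$ for all $v$. Comparing $M$-tuples as in Section A, it suffices to show that the average $z$ of $M$ independent samples from $\pi$ serves $O$ with probability at least $1/2$.

By (4), $\pi$ has mean $\nu$. Its variance is $\frac1W\mathbb{E}\big[\|y-\nu\|^2/\ell(y)\big]\le L/W$. By Markov's inequality, $W\|z-\nu\|^2\le2L/M$ with probability at least $1/2$. Fix such a $z$. Apply the AM–GM inequality and expand the square around $\nu$. The cross term vanishes by (4), so

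$$\begin{aligned}
\mathbb{E}\|y-z\|&\le\frac12\,\mathbb{E}\left[\ell(y)+\frac{\|y-z\|^2}{\ell(y)}\right]\\
&=\frac12\left(L+\mathbb{E}\,\frac{\|y-\nu\|^2}{\ell(y)}+W\|z-\nu\|^2\right)\le\left(1+\frac1M\right)L.
\end{aligned}$$

Using (i) and (4) once more,

$$\frac{\phi_z(O)}{|O|}\le\mathbb{E}\|x-y\|+\mathbb{E}\|y-z\|\le\left(\frac\varepsilon4+\Big(1+\frac\varepsilon8\Big)\Big(1+\frac\varepsilon2\Big)\right)\sigma\le(1+\varepsilon)\sigma.$$

Thus $\phi_z(O)\le(1+\varepsilon)\Delta(O)$, and $z$ serves $O$. □

*Proof of Theorem 1.3.* By Lemma C.1, each round of Algorithm 1 that starts with an unserved cluster serves a new one with conditional probability at least $\rho$. This gives Theorem 2.2 for $p=1$. The proof of Theorem 1.2 in Section 2 now applies word for word. □

## References

[ADK09] A. Aggarwal, A. Deshpande and R. Kannan, *Adaptive sampling for k-means clustering*, APPROX-RANDOM 2009.

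[AV07] D. Arthur and S. Vassilvitskii, *k-means++: The advantages of careful seeding*, SODA 2007, 1027–1035.

[BFG+21] S. Bandyapadhyay, F. V. Fomin, P. A. Golovach, N. Purohit and K. Simonov, *FPT approximation for fair minimum-load clustering*, arXiv:2107.09481.

[BGI25] S. Bhore, A. Gadekar and T. Inamdar, *Clustering under constraints: Efficient parameterized approximation schemes*, arXiv:2504.06980.

[BJK18] A. Bhattacharya, R. Jaiswal and A. Kumar, *Faster algorithms for the constrained k-means problem*, Theory of Computing Systems **62** (2018), 93–115.

[DLPS] A. Deshpande, A. Louis, D. Patel and A. V. Singh, *Approximation algorithms for cost-balanced clustering*, manuscript.

[DX15] H. Ding and J. Xu, *A unified framework for clustering constrained data without locality property*, SODA 2015, 1471–1490.

[FJM08] A. V. Fishkin, K. Jansen and M. Mastrolilli, *Grouping techniques for scheduling problems: Simpler and faster*, Algorithmica **51** (2008), 183–199.

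[GJK19] D. Goyal, R. Jaiswal and A. Kumar, *Streaming PTAS for constrained k-means*, arXiv:1909.07511.

[HPM04] S. Har-Peled and S. Mazumdar, *On coresets for k-means and k-median clustering*, STOC 2004, 291–300.

[HS76] E. Horowitz and S. Sahni, *Exact and approximate algorithms for scheduling nonidentical processors*, J. ACM **23** (1976), 317–327.

[IKI94] M. Inaba, N. Katoh and H. Imai, *Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering*, SoCG 1994, 332–339.

[JKS14] R. Jaiswal, A. Kumar and S. Sen, *A simple $D^2$-sampling based PTAS for k-means and other clustering problems*, Algorithmica **70** (2014), 22–46.

[JM10] K. Jansen and M. Mastrolilli, *Scheduling unrelated parallel machines: Linear programming strikes back*, Technical Report 1004, CAU Kiel, 2010.

[KSS10] A. Kumar, Y. Sabharwal and S. Sen, *Linear-time approximation schemes for clustering problems in any dimensions*, J. ACM **57** (2010), 5:1–5:32.

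[Sch26] *Faster approximation schemes for scheduling on related machines*, arXiv:2612.42845.

[Wei37] E. Weiszfeld, *Sur le point pour lequel la somme des distances de n points donnés est minimum*, Tôhoku Mathematical Journal **43** (1937), 355–386.
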